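# Lagged beliefs for partially observable multistage stochastic programs with many hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a variant of saddle-cut stochastic dual dynamic programming for partially observable problems with convex, Lipschitz subproblems on acyclic or cyclic policy graphs. Suppose each ambiguity set has at most $m$ nodes and each stage has at most $q$ observations. For fixed $q$, fixed physical state dimension, and fixed error $\varepsilon$ per stage, the iteration count is polynomial in $m$, of degree $O(\varepsilon^{-2}\ln q)$. The original algorithm can need $2^{\Omega(m)}$ iterations. If the transition laws within each ambiguity set overlap by a fixed $\kappa>0$, our count is also polynomial in $1/\varepsilon$. For small $\varepsilon$ and $\kappa$ and large $m$, both exponents are optimal up to constant factors among methods that build their lower bound from saddle-cut backups.

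*Keywords:* belief state, hidden Markov model, iteration complexity, partially observable, stochastic dual dynamic programming

## 1. Introduction

Stochastic dual dynamic programming (SDDP) [1] approximates the cost-to-go functions of a multistage stochastic program by cutting planes. Dowson, Morton, and Pagnoncelli [2] extend it to problems in which the agent knows only that the current node is one of $m$ candidates. They show that the cost-to-go function is convex in the physical state and concave in the belief. Their Theorem 2 states that a saddle-cut version of SDDP almost surely finds an optimal policy in finitely many iterations, provided that the graph is acyclic and the subproblems are linear. However, the theorem does not bound the number of iterations, and each additional candidate adds a dimension to the belief.

The complexity theory of SDDP does not remove this difficulty. The bounds of Lan [3] and of Zhang and Sun [4] are exponential in the state dimension $d$. For randomly sampled forward passes, Leclère [5] shows that $O(T\varepsilon^{-(d+1)})$ iterations give error $\varepsilon$ per stage over $T$ stages. If the belief is appended to an $n$-dimensional physical state then $d=n+m-1$, so bounds of this type are exponential in $m$. The dimension-free bounds in [6] need strong convexity and grow at least exponentially with $T$. Saddle cuts originate in [7, 8], and cyclic graphs with learning are treated in [9]. We know of no iteration bound for saddle cuts that is polynomial in both $m$ and the horizon.

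We obtain such a bound by changing the beliefs at which cuts are placed. The agent guesses which node was occupied $\ell$ stages ago, and acts on the belief implied by this guess and the last $\ell$ observations. There are few such *lagged beliefs*. The guess always follows its correct posterior distribution, but it is revised as rarely as possible. A revision has bounded cost, and an entropy argument bounds the frequency of revisions.

Several ingredients have precedents. Revealing the hidden state after one or two steps gives the bounds of Hauskrecht [10] and Krale et al. [11] for partially observable Markov decision processes. Finite-window policies are near-optimal under filter stability [12]. Sharan et al. [13] prove that windows of order $\varepsilon^{-2}\ln m$ are necessary and sufficient to *predict* a hidden Markov process, and we adapt their chain-rule argument. Lazy resampling comes from online learning [14], and our accounting of Bellman residuals follows [5, 15]. The new elements are a coupling that makes the delayed-information bound and an implementable policy agree up to a small error, without filter stability, and a matching lower bound that holds for arbitrary trial beliefs.

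Under the assumptions of Sections 2 and 3, we prove three results:

(i) an iteration bound, valid also on cyclic graphs, in which the belief contributes only the factor
$$\min\left\{m^{2\varepsilon^{-2}\ln q},\ (2\varepsilon^{-2}\ln m)^{\kappa^{-1}\ln q}\right\};$$

(ii) a lower bound of $2^{\Omega(m)}$ iterations for the algorithm of [2], with $n=1$, $q=2$, and fixed $\varepsilon$; and

(iii) optimality of both exponents in (i), up to constant factors and in the parameter ranges of Theorem 3, for every rule that chooses where to compute saddle cuts.

The gain is for large $m$. We claim no improvement over covering the belief simplex when $m$ is fixed, $\kappa=0$, and $\varepsilon\to0$.

Section 2 sets up the model and Section 3 reviews saddle cuts. Section 4 analyzes lagged beliefs. Section 5 gives the algorithm and proves (i). Section 6 proves (ii) and (iii) with two betting examples.

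## 2. Policy graphs with hidden nodes

We use the policy graph $\mathcal G=(R,\mathcal N,\mathcal E,\Phi,\mathcal A)$ of [2]. It has a root $R$, further nodes $\mathcal N$, transition probabilities $\phi_{ij}$, and a partition $\mathcal A$ of $\mathcal N$ into ambiguity sets. We add an absorbing node $\partial$ with $\phi_{i\partial}=1-\sum_{j\in\mathcal N}\phi_{ij}$, and we treat $\{R\}$ and $\{\partial\}$ as ambiguity sets. The hidden path is the Markov chain $i_0=R,i_1,i_2,\ldots$, and $\tau$ is the last time before it reaches $\partial$.

**Definition 1.** When the path enters node $i_t\in A$, a noise $\omega$ is drawn from the distribution of that node, independently of the past. The agent observes the *signal* $y_t=(A,\omega)$. If $i_t=\partial$, the signal is $y_t=\partial$.

A *belief* is a probability vector supported on one ambiguity set, and $e_i$ denotes the unit belief at $i$. We write $p(y\mid b)$ for the probability of the next signal under belief $b$, and $B(b,y)$ for the Bayesian update. For $y=(A,\omega)$, they satisfy
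$$p(y\mid b)\,B(b,y)_j=\mathbf 1_{j\in A}\,\mathbb P(\omega\mid j)\sum_i b_i\phi_{ij}.\tag{1}$$
The agent's belief after $y_{1:t}$ is $b_t$, with $b_0=b_R=e_R$.

After seeing $y$, the agent chooses a control that moves the physical state from $x$ to $x'$. Nodes in the same ambiguity set share their costs and constraints. We can therefore let $c_y(x,x')$ be the least cost of this move, with value $+\infty$ if the move is infeasible. After absorption, the state is frozen and costs are zero.

**Definition 2.** A *policy* $\pi$ chooses each outgoing state $x_t$ using $y_{1:t}$ and private random numbers. Its cost from $x_0=x_R$ is $J(\pi)=\mathbb E\sum_{t=1}^{\tau}c_{y_t}(x_{t-1},x_t)$. The optimal value is $v^*=\inf_\pi J(\pi)$.

We assume the following.

**(A1)** The node set and the noise supports are finite, and the path is absorbed almost surely from every node.

**(A2)** States lie in a compact convex set $X\subset\mathbb R^n$ of $\ell_\infty$-diameter at most $D$. Each $c_y:X\times X\to[0,\bar c]\cup\{+\infty\}$ is convex and lower semicontinuous, and every $x\in X$ has a feasible $x'$.

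Cycles and nonlinear subproblems are allowed. Our bounds use these parameters.

- $m\ge2$ bounds the size of each ambiguity set.
- $q\ge2$ bounds the number of signals, other than $\partial$, that can follow any one ambiguity set.
- $H$ is the largest expected number of nodes visited before absorption, over all starting nodes and counting the start.
- $G\le H$ is the largest expected number of visits to a set $A\ne\{\partial\}$, starting from a node of $A$.
- $\kappa\in[0,1]$ is the *overlap*: the minimum of $\sum_{j\in\mathcal N\cup\{\partial\}}\min\{\phi_{ij},\phi_{i'j}\}$ over nodes $i,i'$ in a common ambiguity set.

If the ambiguity sets are the stages of a $T$-stage problem, then $G=1$ and $H\le T+1$. A hidden regime that is redrawn from a fixed distribution with probability $\kappa$ at each stage gives overlap at least $\kappa$. We allow $\kappa=0$.

## 3. Saddle cuts

**Definition 3.** A *model* is a finite list of cuts $(\beta_k,g_k)$, where $\beta_k$ is a *trial belief* and $g_k$ is affine on $X$. The list contains the initial cut $(e_i,0)$ for every $i\in\mathcal N\cup\{R\}$. It defines
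$$W(x,b)=\max\Big\{\sum_k\gamma_kg_k(x):\ \gamma\ge0,\ \sum_k\gamma_k\beta_k=b\Big\},\tag{2}$$
and we set $W(\cdot,e_\partial)=0$.

The weights in (2) sum to one, so this is the approximation used in [2]. It is nonnegative, convex in $x$, and concave in $b$. Define the subproblem value and the Bellman operator by
$$Q_yW(x,b)=\min_{x'\in X}\{c_y(x,x')+W(x',b)\},\qquad \mathcal BW(x,b)=\sum_yp(y\mid b)\,Q_yW(x,B(b,y)),$$
with $Q_\partial W=0$. Terms of probability zero are omitted. The function $Q_yW$ is also convex in $x$ and concave in $b$, and $\mathcal B$ is monotone.

**Definition 4.** A *backup* at $(\hat x,\beta)$ computes a subgradient $\lambda_y$ of $Q_yW(\cdot,B(\beta,y))$ at $\hat x$ for each $y$. It then adds the cut $(\beta,g)$, where
$$g(x)=\mathcal BW(\hat x,\beta)+\sum_yp(y\mid\beta)\,\lambda_y^\top(x-\hat x).$$
A model is *certified* if $g_k\le\mathcal BW(\cdot,\beta_k)$ on $X$ for all $k$.

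As in [3, 4, 5], we need a Lipschitz bound in the physical state. We need none in the belief.

**(A3)** For every model generated, each $Q_yW(\cdot,b)$ is $L$-Lipschitz on $X$ in the $\ell_\infty$ norm, and the subgradients are chosen with $\|\lambda_y\|_1\le L$.

This holds, for example, if $c_y(x,x')\le c_y(\tilde x,x')+L\|x-\tilde x\|_\infty$ for all $x,\tilde x,x'$, as in the penalty reformulation of [4]. We write $\Delta=LD$, taking $L,D>0$.

**Lemma 1.** *A model obtained from the initial cuts by backups at arbitrary points is certified.*

*Proof.* The initial cuts qualify because costs are nonnegative. A new cut qualifies by the subgradient inequality. Adding cuts can only increase $W$, and hence $\mathcal BW$, so earlier cuts still qualify. ∎

**Lemma 2.** *Assume (A1)–(A2) and let $W$ be certified. Then $W\le\mathcal BW$. For every policy started from $(x_0,b_0)=(x,b)$ and every $t$,*
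$$W(x,b)\le\mathbb E\Big[\sum_{s=1}^tc_{y_s}(x_{s-1},x_s)+W(x_t,b_t)\Big].\tag{3}$$
*Consequently, $W(x,b)$ is at most the expected total cost of that policy. In particular, $W\le\bar cH$ and $W(x_R,b_R)\le v^*$.*

*Proof.* Let $b=\sum_k\gamma_k\beta_k$. The right-hand side of (1) is linear in $b$. Thus $B(b,y)$ is the convex combination of the beliefs $B(\beta_k,y)$ with weights $\gamma_kp(y\mid\beta_k)/p(y\mid b)$. Concavity of $Q_yW(x,\cdot)$ gives
$$\mathcal BW(x,b)\ge\sum_k\gamma_k\mathcal BW(x,\beta_k)\ge\sum_k\gamma_kg_k(x).$$
Maximizing over $\gamma$ shows that $W\le\mathcal BW$. Applying this inequality at successive stages gives (3). Finally, $\mathbb EW(x_t,b_t)\to0$, because $W$ is bounded and vanishes after absorption. ∎

## 4. Lagged beliefs

Fix a lag $\ell\ge0$ and put $s(t)=\max\{t-\ell,0\}$. Define
$$\nu_t(j)=\mathbb P(i_{s(t)}=j\mid y_{1:t}),\qquad \beta_t^j=\mathbb P(i_t=\cdot\mid i_{s(t)}=j,\ y_{1:t}).$$
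By the Markov property, $\beta_t^j$ arises from $e_j$ through at most $\ell$ Bayesian updates. Let $\mathcal Z_\ell$ be the set of all beliefs other than $e_\partial$ that arise from a unit belief in this way. These sets increase with $\ell$, and
$$|\mathcal Z_\ell|\le(|\mathcal N|+1)(1+q+\cdots+q^\ell)\le2(|\mathcal N|+1)q^\ell.\tag{4}$$

The agent maintains an *anchor* $j_t$, which is a guess of $i_{s(t)}$. It starts at $j_0=R$ and is updated as follows.

> **Algorithm 1: Anchor update.** Given $j_t$ and $y_{1:t+1}$:
>
> 1. Set $\nu_t^+(j)=\mathbb P(i_{s(t)}=j\mid y_{1:t+1})=\nu_t(j)\,p(y_{t+1}\mid\beta_t^j)/p(y_{t+1}\mid b_t)$.
> 2. With probability $\min\{1,\nu_t^+(j_t)/\nu_t(j_t)\}$, set $j_t^+=j_t$. Otherwise, draw $j_t^+$ with probabilities proportional to $\max\{\nu_t^+-\nu_t,0\}$.
> 3. Draw $j_{t+1}$ from the law of $i_{s(t+1)}$ given $i_{s(t)}=j_t^+$ and $y_{1:t+1}$.

These distributions follow from $b_{s(t)}$ and the last $\ell+1$ signals in $O((\ell+1)m^2)$ operations. The true node is never used.

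**Definition 5.** The *lagged belief* is $z_t=\beta_t^{j_t}$. The *lagged policy* $\pi(W,\ell)$ chooses $x_t$ as a minimizer in $Q_{y_t}W(x_{t-1},z_t)$, with a fixed rule for ties.

**Lemma 3.** *Given $y_{1:t}$, the anchor $j_t$ has law $\nu_t$. Given $y_{1:t+1}$, the anchor $j_t^+$ has law $\nu_t^+$. Moreover,*
$$\mathbb E[z_{t+1}\mid x_t,j_t^+,y_{1:t+1}]=B\big(\beta_t^{j_t^+},y_{t+1}\big).\tag{5}$$

*Proof.* We use induction on $t$. The pair $(x_t,j_t)$ depends only on $y_{1:t}$ and private random numbers, so it is conditionally independent of $y_{t+1}$ given $y_{1:t}$. Step 2 therefore produces the law $\min\{\nu_t,\nu_t^+\}+\max\{\nu_t^+-\nu_t,0\}=\nu_t^+$. Step 3 then produces $\nu_{t+1}$. Given $y_{1:t+1}$, the nodes $i_{s(t)},i_{s(t+1)},i_{t+1}$ form a Markov chain. Averaging over the middle node gives (5). ∎

Let TV denote total variation distance. The conditional probability of redrawing the anchor in Step 2 is
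$$\xi_t=\sum_j\nu_t(j)\,\mathrm{TV}\big(p(\cdot\mid\beta_t^j),\,p(\cdot\mid b_t)\big).$$
We bound it using the Shannon entropy Ent and the mutual information $I$, both with natural logarithms. The use of relative entropy to study filters goes back at least to [16].

**Lemma 4.** *Assume (A1). Then $\sum_{t\ge0}\mathbb E\xi_t\le H\delta(\ell)$, where*
$$\delta(\ell)^2=\frac{\ln m}{2}\min\Big\{\frac1{\ell+1},\ (1-\kappa)^{\ell+1}\Big\}.$$

*Proof.* For $s\le t$, let $I_{s,t}=I(i_s;y_{t+1}\mid y_{1:t})$. Note that $I_{0,t}=0$. Jensen's and Pinsker's inequalities give $\mathbb E\xi_t^2\le I_{s(t),t}/2$. Since $\xi_t=0$ for $t>\tau$, the Cauchy–Schwarz inequality yields
$$\Big(\sum_t\mathbb E\xi_t\Big)^2\le\frac H2\sum_{s\ge1}I_{s,s+\ell}.\tag{6}$$
A signal identifies the current ambiguity set, so
$$\sum_{s\ge1}\mathrm{Ent}(i_s\mid y_{1:s})\le\sum_{s\ge1}\mathbb P(s\le\tau)\ln m\le H\ln m.\tag{7}$$

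We bound the sum in (6) in two ways. First, let $s\le s'\le t$. Given $y_{1:t}$, the variables $i_s,i_{s'},y_{t+1}$ form a Markov chain, so $I_{s,t}\le I_{s',t}$. By the chain rule, $\sum_{t\ge s}I_{s,t}\le\mathrm{Ent}(i_s\mid y_{1:s})$. Hence
$$(\ell+1)\sum_{s\ge1}I_{s,s+\ell}\le\sum_{s\ge1}\sum_{s'=s}^{s+\ell}I_{s',s+\ell}\le\sum_{s'\ge1}\sum_{t\ge s'}I_{s',t}\le H\ln m.$$

Second, we use the following result of [17]. If every two rows of a stochastic matrix are within total variation distance $1-\kappa$, then applying the matrix to two distributions multiplies their relative entropy by at most $1-\kappa$. Put $E_{s,t}=I(i_s;i_t\mid y_{1:t})$. Apply the result conditionally on $y_{1:t}$, using the rows of the current ambiguity set. Because $y_{t+1}$ depends on the past only through $i_{t+1}$, we obtain
$$I_{s,t}+E_{s,t+1}=I(i_s;i_{t+1},y_{t+1}\mid y_{1:t})=I(i_s;i_{t+1}\mid y_{1:t})\le(1-\kappa)E_{s,t}.$$
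Thus $I_{s,s+\ell}\le(1-\kappa)^{\ell+1}\mathrm{Ent}(i_s\mid y_{1:s})$. Sum over $s$ and use (7). Substituting either bound into (6) completes the proof. ∎

The next lemma is the key step. Although $W$ can be of order $H$, each revision of the anchor costs at most $\Delta$ on average.

**Lemma 5.** *Assume (A1)–(A3), let $W$ be a generated model, and let $r=\mathcal BW-W\ge0$. Then, along the trajectory of $\pi=\pi(W,\ell)$,*
$$J(\pi)-W(x_R,b_R)\le\mathbb E\sum_{t=0}^{\tau}r(x_t,z_t)+\Delta H\delta(\ell).$$

*Proof.* Condition on $y_{1:t}$, and define $F(x,j,y)=Q_yW(x,B(\beta_t^j,y))$. By (5) and concavity in the belief,
$$\mathbb E\,Q_{y_{t+1}}W(x_t,z_{t+1})\le\mathbb E\,F(x_t,j_t^+,y_{t+1}).$$
Given $(x_t,j_t)$, draw an auxiliary signal $\tilde y$ from $p(\cdot\mid z_t)$. Then $\mathbb EF(x_t,j_t,\tilde y)=\mathbb E\,\mathcal BW(x_t,z_t)$.

We compare the laws of $(x_t,j_t^+,y_{t+1})$ and $(x_t,j_t,\tilde y)$. By Lemma 3, they have the same $(j,y)$-marginal, namely
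$$p(y\mid b_t)\,\nu_t^+(j)=\nu_t(j)\,p(y\mid\beta_t^j).$$
Both laws dominate the measure
$$\mathbb P(x_t\in dx,\ j_t=j)\,\min\{p(y\mid b_t),\,p(y\mid\beta_t^j)\}.$$
For the first law, this is the part on which Step 2 keeps the anchor. The common measure has mass $1-\xi_t$. Subtracting it leaves two measures of mass $\xi_t$ that still have the same $(j,y)$-marginal. For fixed $(j,y)$, the function $F$ varies by at most $\Delta$ over $X$. The two integrals of $F$ therefore differ by at most $\Delta\xi_t$.

Removing the conditioning and using the definition of $\pi$, we get
$$\mathbb E\big[c_{y_{t+1}}(x_t,x_{t+1})+W(x_{t+1},z_{t+1})\big]\le\mathbb E\big[W(x_t,z_t)+r(x_t,z_t)+\Delta\xi_t\big].$$
Sum over $t\ge0$. The terms in $W$ telescope, with $z_0=b_R$ and $\mathbb EW(x_t,z_t)\to0$. Lemma 4 gives the result. ∎

## 5. Solution method

Lemma 5 involves residuals only at lagged beliefs, so these are the beliefs at which we add cuts.

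> **Algorithm 2: Lagged-belief SDDP.** Given deterministic lags $\ell_1\le\ell_2\le\cdots$, let $W_1$ consist of the initial cuts. For $k=1,2,\ldots$:
>
> 1. *Forward pass.* Sample a path and its signals, independently of earlier passes. Run $\pi_k=\pi(W_k,\ell_k)$ and record $(x_t,z_t)$ for $0\le t\le\tau$.
> 2. *Backward pass.* For $t=\tau,\ldots,0$, perform a backup at $(x_t,z_t)$. Call the resulting model $W_{k+1}$.

In expectation, an iteration adds at most $H$ cuts and solves at most $(q+1)H$ subproblems. These have the same form as in [2]. We measure progress by
$$\mathrm{gap}_k=J(\pi_k)-W_k(x_R,b_R).$$
By Lemmas 1 and 2, every run satisfies $W_k(x_R,b_R)\le v^*\le J(\pi_k)$. The gap thus bounds the errors of both the policy and the lower bound.

**Theorem 1.** *Assume (A1)–(A3). For all integers $K,\rho\ge1$, Algorithm 2 satisfies*
$$\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{gap}_k\le\Delta H\Big(\frac1K\sum_{k=1}^K\delta(\ell_k)+\frac4\rho\Big)+\frac{2\bar cGH(|\mathcal N|+1)\rho^nq^{\ell_K}}{K}.\tag{8}$$
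*This has the following consequences.*

*(a) Let $0<\varepsilon\le1$ and $u=2\varepsilon^{-2}\ln m$. Use the constant lag $\ell=\lfloor\min\{u,\kappa^{-1}\ln u\}\rfloor$, with $1/0=\infty$. Suppose that*
$$K\ge\frac{8\bar cG(|\mathcal N|+1)}{\Delta\varepsilon}\Big\lceil\frac{16}\varepsilon\Big\rceil^n\min\Big\{m^{2\varepsilon^{-2}\ln q},\ (2\varepsilon^{-2}\ln m)^{\kappa^{-1}\ln q}\Big\}.\tag{9}$$
*Then, for an independent index $\hat k$ uniform on $\{1,\ldots,K\}$,*
$$\mathbb E\big[J(\pi_{\hat k})-W_K(x_R,b_R)\big]\le\varepsilon\Delta H.$$

*(b) With $\ell_k=\lfloor\ln k/(2\ln q)\rfloor$, the left-hand side of (8) tends to zero, and $W_k(x_R,b_R)\to v^*$ almost surely.*

*Proof.* Partition $X$ into at most $\rho^n$ cells of $\ell_\infty$-diameter at most $D/\rho$, and choose a point $x_C$ in each cell $C$. Put $\eta=\Delta/\rho$. For $k\le K+1$, define
$$\Psi_k=\sum_{\beta\in\mathcal Z_{\ell_K}}\sum_CW_k(x_C,\beta).$$
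This sequence is nondecreasing. By (4) and Lemma 2,
$$0\le\Psi_k\le2\bar cH(|\mathcal N|+1)\rho^nq^{\ell_K}.\tag{10}$$

Fix $k\le K$ and condition on all earlier iterations. By (A3) and (2), every model is $L$-Lipschitz in $x$. Hence $r_k=\mathcal BW_k-W_k$ is $2L$-Lipschitz in $x$.

Say that the pass visits $(C,\beta)$ at time $t$ if $x_t\in C$ and $z_t=\beta$. If the first such visit is at time $\sigma$, set
$$h_{C,\beta}=\max\{r_k(x_\sigma,\beta)-2\eta,\,0\}.$$
Set $h_{C,\beta}=0$ if there is no visit. The backup at $(x_\sigma,\beta)$ uses a model that is at least $W_k$, so $W_{k+1}(x_\sigma,\beta)\ge\mathcal BW_k(x_\sigma,\beta)$. Lipschitz continuity and monotonicity give $W_{k+1}(x_C,\beta)-W_k(x_C,\beta)\ge h_{C,\beta}$. Therefore
$$\sum_{C,\beta}h_{C,\beta}\le\Psi_{k+1}-\Psi_k.$$

At every visit to $(C,\beta)$, the residual is at most $h_{C,\beta}+4\eta$. The number $h_{C,\beta}$ is determined at time $\sigma$. Each visit to $(C,\beta)$ is a visit to the ambiguity set of $\beta$. By the strong Markov property, the expected number of these visits, given the full history up to $\sigma$, is at most $G$. It follows that
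$$\mathbb E\sum_{t=0}^\tau r_k(x_t,z_t)\le4\eta H+G\,\mathbb E[\Psi_{k+1}-\Psi_k].$$
Insert this into Lemma 5, average over $k$, and apply (10). This proves (8).

In (a), either $\ell+1\ge u$ or $(1-\kappa)^{\ell+1}\le1/u$, so $\delta(\ell)\le\varepsilon/2$. Also, $q^\ell$ is at most the minimum in (9). With $\rho=\lceil16/\varepsilon\rceil$, each of the other two terms in (8) is at most $\varepsilon\Delta H/4$. The claim follows because $W_K\ge W_{\hat k}$.

In (b), we have $q^{\ell_K}\le\sqrt K$ and $\delta(\ell_k)\to0$. Let $K\to\infty$ and then $\rho\to\infty$ in (8). The errors $v^*-W_K(x_R,b_R)$ are nonnegative, nonincreasing, and bounded by the average gap. Their limit therefore has expectation zero. ∎

**Remark 1.** Fix $n$, $q$, and $\kappa>0$. Setting $\varepsilon=\min\{1,\varepsilon'/(\Delta H)\}$ in (9) gives absolute error $\varepsilon'$. The iteration count is then polynomial in $H$, $\Delta$, $\bar c$, and $1/\varepsilon'$, and it is linear in $|\mathcal N|$ up to a power of $\ln m$.

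**Remark 2.** If the graph is acyclic and the lag is at least the length of its longest path, then $j_t=R$ and $z_t=b_t$ for $t\le\tau$. Algorithm 2 is then the algorithm of [2], and their finite convergence theorem applies under its hypotheses.

## 6. Betting examples

In both examples, the ambiguity sets are the stages, $X=[-1,1]$, and $x_R=0$. The outgoing state can be chosen freely. A *betting stage* reveals a sign $\sigma\in\{-1,1\}$ and costs $(1-x\sigma)/2$, where $x$ is the incoming state. Other stages cost nothing. The subproblems are linear, and (A1)–(A3) hold with $n=G=\bar c=\Delta=1$.

We first show that cuts at the agent's actual beliefs can be exponentially inefficient, even if arbitrarily many cuts at unit beliefs are added.

**Theorem 2.** *For each $m=16d$ with integer $d\ge2$, there is an instance with $q=2$ and $T=2d+2$ stages that has the following property. Let $W$ be a certified model whose trial beliefs are unit beliefs or beliefs $b_t$ on at most $2^{d-1}$ signal paths. Then $v^*-W(x_R,b_R)\ge\Delta H/10$. In particular, the algorithm of [2] needs more than $2^{m/16-1}$ iterations to bring the error of its lower bound below this level.*

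*Proof.* Let $\sigma_1,\ldots,\sigma_{T+2}$ be independent fair signs, and let $j$ be independent and uniform on $\{1,\ldots,d\}$. The node at stage $s$ is $(j,v_s,\sigma_s,\sigma_{s+1},\sigma_{s+2})$, where $v_s=\sigma_j$ if $j\le s$ and $v_s=1$ otherwise. This is a Markov chain with at most $16d$ nodes per stage. Stage $s$ is a betting stage that reveals $\sigma_s$. Every policy costs $T/2$.

We claim that $W(x,e_i)\le(1-x\sigma_{s+1})/2$ at each node $i$ of stage $s$. This is clear for $s=T$, where $W=0$. For $s<T$, let $b'$ be the update of $e_i$. It is supported on nodes with the same values of $j$ and $\sigma_{s+2}$. Every non-unit trial belief gives positive probability to all values of $j$, so only unit beliefs can represent $b'$ in (2). By backward induction, $W(x',b')\le(1-x'\sigma_{s+2})/2$, which is zero at $x'=\sigma_{s+2}$. The claim now follows from $W\le\mathcal BW$.

At stage $d$, the $2^d$ signal histories are equally likely. The support of $b_d$ records $\sigma_j$ for every $j$, so the supports for two different histories are not nested. If $b_d$ is not a trial belief, then only unit beliefs can represent it, and $W(0,b_d)\le1/2$. This happens with probability at least $1/2$. In all cases, Lemma 2 gives $W(0,b_d)\le(d+2)/2$. Applying (3) to the policy that always chooses zero, we find
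$$W(x_R,b_R)\le\frac d2+\frac14+\frac{d+2}4=\frac{3T}8.$$
The error is at least $T/8\ge(T+1)/10$. ∎

We now allow arbitrary trial beliefs. In the second example, the hidden node is one of $m$ candidate distributions, drawn once and never changed. The signals are too weak to identify it. We show that interpolating with too few beliefs reveals enough about the candidate to make the later bets profitable.

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $q\ge2$, $0<a\le c_0$, $\ln q\le c_0a^2m^{1/4}$, and $0\le\kappa\le a^2/64$. Put $t=\lfloor\ln m/(8a^2)\rfloor$ and $\vartheta=(1-\kappa)^{7t}$. Then $\vartheta\ge m^{-1/32}$. Moreover, there is an instance with parameters $m,q,\kappa$ and $7t+1$ stages in which every certified model with at most $q^{c_0t}$ distinct non-unit trial beliefs at stage $t$ satisfies*
$$v^*-W(x_R,b_R)\ge\vartheta at/3.$$

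*Proof.* Throughout, $o(1)$ denotes a quantity that tends to zero with $c_0$, uniformly in the other parameters. The hypotheses force $m,t\to\infty$ as $c_0\to0$. Thus $\ln m=(8+o(1))a^2t\le16a^2t$. Also, $\vartheta\ge e^{-14\kappa t}\ge m^{-1/32}$.

Put $n_0=2^{16}$ and $h=\lceil m^{1/4}\rceil$. It suffices to treat even $q$ and at most $q^{t/(8n_0^2)}$ non-unit trial beliefs. For odd $q$, use $q-1\ge\sqrt q$ signals and require $c_0\le1/(16n_0^2)$.

*Construction.* The candidate $\theta$ is uniform on $\{1,\ldots,m\}$. It has sign vectors $u_\theta\in\{-1,1\}^{tq/2}$ and $f_\theta\in\{-1,1\}^{6t}$. Divide the coordinates of $\mathbb R^{tq/2}$ into $t$ blocks of size $q/2$.

- At stage $s\le t$, the noise $y_s$ is one of the $q$ signed coordinate vectors of block $s$. It has probability $(1+a\langle u_\theta,y_s\rangle)/q$.
- Stage $t+1$ has a constant noise.
- The last $6t$ stages are the only betting stages. The $s$th of them reveals $\sigma$ with probability $(1+a\sigma f_{\theta,s})/2$.

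After each nonfinal stage, the process stops independently with probability $\kappa$, so the overlap is $\kappa$. We regard all signals as drawn whether or not the process stops. The vector $Y=y_1+\cdots+y_t$ encodes the first $t$ signals, and $\|Y\|_2^2=t$.

Let $\mathbb U$ be the law under which all signals are independent and uniform. Under $\mathbb U$, the likelihood ratio $\Lambda_\theta$ of any $l$ nonconstant signals has second moment $(1+a^2)^l$. Let $\zeta_s\in[\vartheta,1]$ be the probability of reaching the $s$th bet, and put $v_0=\sum_s\zeta_s/2$.

*Step 1: choice of the signs.* We choose the signs so that two properties hold. The first is
$$v^*\ge v_0-6at\,m^{-1/16}.\tag{11}$$
The second concerns every average $v$ of $n_0$ possible values of $Y$, with repetitions allowed, and every $w\in[0,1/h]^m$ with $\sum_\theta w_\theta\le1$:
$$\sum_\theta w_\theta\langle u_\theta,v\rangle\le\|v\|_2\sqrt{8\ln m}.\tag{12}$$

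Draw all signs independently and uniformly. Let $b$ be the posterior just before the $s$th bet, and let $\mu_s=\sum_\theta b_\theta f_{\theta,s}$. The optimal bet is the sign of $\mu_s$, so $v^*=v_0-(a/2)\sum_s\zeta_s\mathbb E|\mu_s|$. The law of $b$ does not involve the signs $f_{\cdot,s}$. Averaging over these signs therefore bounds $\mathbb E|\mu_s|$ by
$$\mathbb E\|b\|_2=\frac1m\,\mathbb E_{\mathbb U}\|\Lambda\|_2\le\sqrt{(1+a^2)^{7t}/m}\le m^{-1/16}.$$
By Markov's inequality, (11) holds with probability at least $1/2$.

It is enough to check (12) at the extreme points $w=\mathbf 1_\Theta/h$, where $|\Theta|\le h$. For fixed $\Theta$ and $v$, Hoeffding's inequality bounds the failure probability by $m^{-4h}$. There are at most $m^{2h}$ sets $\Theta$. The hypothesis on $\ln q$ leaves at most $q^{tn_0}\le m^h$ choices of $v$. So (12) fails with probability at most $m^{-h}<1/2$. Fix signs that satisfy both properties.

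*Step 2: a belief of low entropy has a low value.* Start at stage $t$ with $\theta$ distributed according to an arbitrary belief $\beta$. Bet the posterior mean $\mu_s$ of $f_{\theta,s}$, now computed from the prior $\beta$. The expected cost of the $s$th bet, if it is reached, is $(1-a\mathbb E\mu_s^2)/2$. Pinsker's inequality gives
$$I(\theta;\sigma_s\mid\sigma_{1:s-1})\ge\frac{a^2}2\,\mathbb E(f_{\theta,s}-\mu_s)^2=\frac{a^2}2\,(1-\mathbb E\mu_s^2).$$
These terms sum to at most $\mathrm{Ent}(\beta)$. Hence $\sum_s\mathbb E\mu_s^2\ge6t-2\,\mathrm{Ent}(\beta)/a^2$, and Lemma 2 yields
$$(1-\kappa)^{t-1}W(0,\beta)\le v_0-\vartheta\big(3at-\mathrm{Ent}(\beta)/a\big).$$

For each $Y$, let $\gamma(Y)$ attain the maximum in (2) at $(0,b_t(Y))$. Draw $Y$ from its true law, then a cut index $k$ from $\gamma(Y)$, and then $\theta$ from $\beta_k$. Since $\sum_k\gamma_k(Y)\beta_k=b_t(Y)$, the pair $(\theta,Y)$ has its true joint law. Using (3) and $g_k(0)\le W(0,\beta_k)$, we obtain
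$$W(x_R,b_R)\le v_0-\vartheta\big(3at-\mathbb E\,\mathrm{Ent}(\beta_k)/a\big).\tag{13}$$

*Step 3: the diffuse part of a belief fits few histories.* Call $\theta$ *light* for $k$ if $\beta_k(\theta)\le1/h$. Define
$$\bar u_k=\sum_{\theta\text{ light for }k}\beta_k(\theta)u_\theta,\qquad\mathcal Y_k=\{Y:\langle\bar u_k,Y\rangle>at/16\}.$$
For a unit belief, $\mathcal Y_k$ is empty.

Suppose that $\mathcal Y_k$ contains $n_0$ vectors whose pairwise inner products are at most $t/n_0$. Their average $v$ has $\|v\|_2^2\le2t/n_0$. By (12),
$$\langle\bar u_k,v\rangle\le\sqrt{16t\ln m/n_0}\le at/16,$$
which is a contradiction. A maximal family in $\mathcal Y_k$ with such inner products therefore has fewer than $n_0$ members. Every $Y\in\mathcal Y_k$ has inner product greater than $t/n_0$ with some member $Y'$ of this family.

Under $\mathbb U$, the inner product $\langle Y,Y'\rangle$ is a sum of $t$ independent variables. Each takes the values $1$ and $-1$ with probability $1/q$ apiece, and is zero otherwise. Let $\lambda=\ln q/(2n_0)$. Since $e^\lambda\le\sqrt q$ and $\ln q\le\sqrt q$, the moment generating function of each variable at $\lambda$ is
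$$1+\tfrac2q(\cosh\lambda-1)\le\exp(\lambda^2e^\lambda/q)\le\exp(\lambda/(2n_0)).$$
Markov's inequality now gives $\mathbb U(\mathcal Y_k)\le n_0q^{-t/(4n_0^2)}$.

Let $\mathcal Y=\bigcup_k\mathcal Y_k$. The bound on the number of trial beliefs gives $\mathbb U(\mathcal Y)\le n_0q^{-t/(8n_0^2)}$, which is at most $n_0/m$ for small $c_0$. By the Cauchy–Schwarz inequality,
$$\mathbb P(Y\in\mathcal Y)\le\sqrt{(1+a^2)^t\,n_0/m}\le\sqrt{n_0m^{-7/8}}=o(1).$$

*Step 4: the trial beliefs have low entropy.* Let $E$ be the event that $\theta$ is light for $k$, and let $S=\langle u_\theta,Y\rangle$. By (12), we always have $\langle\bar u_k,Y\rangle\le\sqrt{8t\ln m}\le12at$. Step 3 then gives
$$\mathbb E[S\mathbf 1_E]=\mathbb E\langle\bar u_k,Y\rangle\le(1/16+o(1))\,at.$$
Given $\theta$, the variable $S$ is a sum of $t$ independent signs with mean $a$. Thus $\mathbb E[S\mathbf 1_E]\ge at\,\mathbb P(E)-\sqrt t$. Since $a\sqrt t\to\infty$, it follows that $\mathbb P(E)\le1/16+o(1)$.

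The entries of $\beta_k$ that are not light contribute at most $\ln h$ to its entropy. Light entries of total mass $\alpha$ contribute at most $\alpha\ln(m/\alpha)\le\alpha\ln m+1$. Consequently,
$$\mathbb E\,\mathrm{Ent}(\beta_k)\le\ln h+\mathbb P(E)\ln m+1\le(5/16+o(1))\ln m=(5/2+o(1))\,a^2t.$$
Combining this with (11), (13), and $\vartheta\ge m^{-1/32}$ gives
$$v^*-W(x_R,b_R)\ge(1/2-o(1))\,\vartheta at.$$
This is at least $\vartheta at/3$ when $c_0$ is small enough. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every $q\ge2$.*

*(a) Suppose that $0<\varepsilon\le c$ and $\varepsilon^{-2}\ln q\le cm^{1/4}$. There is an instance with $\kappa=0$ in which every certified model with $v^*-W(x_R,b_R)\le\varepsilon\Delta H$ has more than $m^{c\varepsilon^{-2}\ln q}$ distinct non-unit trial beliefs at one stage.*

*(b) Suppose that $0<\kappa\le c$ and that $\varepsilon$ is sufficiently small in terms of $\kappa$ and $q$. There is an instance with overlap $\kappa$ and $m=\lceil\varepsilon^{-16}\rceil$ in which every such model has more than $\varepsilon^{-c\kappa^{-1}\ln q}$ distinct non-unit trial beliefs at one stage.*

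*Proof.* The instances of Lemma 6 have $\Delta=1$, $H\le7t+2\le8t$, and $t\ge\ln m/(16a^2)$.

For (a), take $\kappa=0$ and $a=25\varepsilon$. The error in Lemma 6 is then $25\varepsilon t/3>\varepsilon H$. Hence more than $q^{c_0t}\ge m^{c_0\ln q/(10^4\varepsilon^2)}$ beliefs are needed.

For (b), take $a=8\sqrt\kappa$. For small $\varepsilon$, the hypotheses of Lemma 6 hold and $\vartheta\ge\sqrt\varepsilon/2$. The error is then at least $at\sqrt\varepsilon/6>8\varepsilon t$. Hence more than $q^{c_0t}\ge\varepsilon^{-c_0\ln q/(64\kappa)}$ beliefs are needed. ∎

These instances have $|\mathcal N|\le8tm$. The right-hand side of (9) is therefore $m^{O(\varepsilon^{-2}\ln q)}$ in case (a) and $\varepsilon^{-O(\kappa^{-1}\ln q)}$ in case (b). Algorithm 2 adds one cut per stage in each iteration, so by Lemma 1 no rule for choosing backups improves either exponent by more than a constant factor.

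Theorem 3 concerns lower bounds certified by saddle cuts. It does not rule out faster methods that give only a statistical estimate of $v^*$ or that compute decisions by online lookahead.

## References

[1] M. Pereira, L. Pinto, Multi-stage stochastic optimization applied to energy planning, Mathematical Programming 52 (1991) 359–375.

[2] O. Dowson, D. P. Morton, B. K. Pagnoncelli, Partially observable multistage stochastic programming, Operations Research Letters 48 (2020) 505–512.

[3] G. Lan, Complexity of stochastic dual dynamic programming, Mathematical Programming 191 (2022) 717–754.

[4] S. Zhang, X. A. Sun, Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization, Mathematical Programming 196 (2022) 935–985.

[5] V. Leclère, SDDP has polynomial iteration complexity in the horizon, arXiv:2610.12713.

[6] P. Barros, V. Guigues, Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations, arXiv:2606.10161.

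[7] A. Downward, O. Dowson, R. Baucke, Stochastic dual dynamic programming with stagewise-dependent objective uncertainty, Operations Research Letters 48 (2020) 33–39.

[8] R. Baucke, A. Downward, G. Zakeri, A deterministic algorithm for solving multistage stochastic minimax dynamic programmes, Optimization Online, 2018.

[9] D. P. Morton, O. Dowson, B. K. Pagnoncelli, MDP modeling for multi-stage stochastic programs, arXiv:2509.22981.

[10] M. Hauskrecht, Value-function approximations for partially observable Markov decision processes, Journal of Artificial Intelligence Research 13 (2000) 33–94.

[11] M. Krale, W. Koops, S. Junges, T. D. Simão, N. Jansen, Tighter value-function approximations for POMDPs, in: Proceedings of AAMAS, 2025.

[12] A. D. Kara, S. Yüksel, Near optimality of finite memory feedback policies in partially observed Markov decision processes, Journal of Machine Learning Research 23 (11) (2022) 1–46.

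[13] V. Sharan, S. Kakade, P. Liang, G. Valiant, Prediction with a short memory, in: Proceedings of STOC, 2018.

[14] S. Geulen, B. Vöcking, M. Winkler, Regret minimization for online buffering problems using the weighted majority algorithm, in: Proceedings of COLT, 2010.

[15] Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor, Tight regret bounds for model-based reinforcement learning with greedy policies, in: Advances in Neural Information Processing Systems 32, 2019.

[16] J. M. C. Clark, D. L. Ocone, C. Coumarbatch, Relative entropy and error bounds for filtering of Markov processes, Mathematics of Control, Signals and Systems 12 (1999) 346–360.

[17] J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, G. Zbăganu, Relative entropy under mappings by stochastic matrices, Linear Algebra and its Applications 179 (1993) 211–235.
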